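\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage[bookmarks=false]{hyperref}

\setlist[enumerate]{nosep,topsep=0.3em,label=(\roman*),leftmargin=2.4em}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ckc}{Cap-$\gamma$CkC\xspace}

\begin{document}

\title{True Approximations for $k$-Center with\\ Covering Constraints and Hard Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Colorful $k$-Center and the lottery model of Harris, Pensyl, Srinivasan, and Trinh express fairness in clustering through covering constraints: enough members of every group must be served, and every individual must be served with a prescribed probability. The known constant-factor approximations for these problems rely on a center being able to serve arbitrarily many points. We remove this assumption. For every constant number of colors, we give a deterministic polynomial-time $85$-approximation for Colorful $k$-Center with arbitrary hard capacities, and the same guarantee for its lottery version. The number of centers, the capacities, the covering requirements, and the probabilities are all respected exactly, and the factor does not depend on the number of colors. To the best of our knowledge, no constant factor was known even for two colors and uniform capacities.

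Both results rest on a structure theorem. We show that, at the loss of a constant factor, the area in which a solution opens its centers consists of connected components of superlevel sets of a single price function, together with the surroundings of constantly many paths from a list of polynomial size. This allows linear programming and dynamic programming to be combined without any rounding error in the covering constraints.
\end{abstract}

\section{Introduction}\label{sec:intro}

The $k$-Center problem asks to serve the points of a finite metric space $(X,d)$ from $k$ centers so that the longest service distance is as small as possible. It admits $2$-approximations~\cite{Gonzalez,HS}, and no smaller factor is possible unless $\mathtt{P}=\mathtt{NP}$~\cite{HN}. Two features that are common in applications have each given rise to a separate line of work:
\begin{enumerate}
\item \emph{covering constraints}, which allow points to remain unserved but control who is left out;
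\item \emph{capacities}, which limit the number of points that one center can serve.
\end{enumerate}

In the first line, Bandyapadhyay et al.~\cite{BIPV} introduced Colorful $k$-Center, where each of $\gamma$ groups has its own covering requirement. Harris et al.~\cite{HPST} introduced a lottery model, where each point must be served with a given probability. The first algorithms for general metrics violated some constraints. True approximations for constant $\gamma$ were then found by Anegg, Angelidakis, Kurpisz, and Zenklusen~\cite{AAKZ}, who achieve factor $4$ for both models and their combination, and by Jia, Sheth, and Svensson~\cite{JSS}, who achieve factor $3$ for Colorful $k$-Center. Later work treats knapsack and linear matroid constraints on the centers~\cite{AVZ}, as well as point-dependent radii~\cite{CS}. None of these results allows capacities.

In the second line, constant factors for uniform capacities are due to Bar-Ilan, Kortsarz, and Peleg~\cite{BKP} and to Khuller and Sussmann~\cite{KS}. Arbitrary hard capacities were first handled by Cygan, Hajiaghayi, and Khuller~\cite{CHK}, and An et al.~\cite{ABCGMS} reduced the factor to $9$. Cygan and Kociumaka~\cite{CK} gave a $25$-approximation for the version with outliers, that is, with a single covering constraint; see also~\cite{DHHL}.

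Fairness is most pressing when capacity is scarce, because a point can then be turned away even if a center is open next to it. It is therefore natural to study both features together. For $T\subseteq X$, we write $B(T,r)=\{v\in X: d(v,T)\leq r\}$, and $B(c,r)$ if $T=\{c\}$.

\begin{definition}[Capacitated $\gamma$-Colorful $k$-Center (\ckc)]\label{def:problem}
An instance consists of a finite metric space $(X,d)$, an integer $k\geq 1$, capacities $U\colon X\to\Z_{\geq 0}$, disjoint color classes $X_1,\dots,X_\gamma\subseteq X$ with $\gamma\geq1$, and requirements $m\in\Z_{\geq0}^\gamma$. A \emph{solution of radius $r$} consists of a set $C\subseteq X$ with $|C|\leq k$ and pairwise disjoint sets $A_c\subseteq B(c,r)$ with $|A_c|\leq U(c)$ for $c\in C$, such that the \emph{served set} $A=\bigcup_{c\in C}A_c$ satisfies
\[
|A\cap X_\ell|\geq m_\ell\qquad\forall \ell\in[\gamma]\enspace.
\]
The goal is to find a solution of smallest radius.
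\end{definition}

Capacities are \emph{hard}: each location can be opened only once. Points may be colorless and capacities may be zero, so the supplier version, with separate clients and facilities, is a special case.

\begin{definition}[Fair \ckc]
An instance consists of a \ckc instance and a rational vector $p\in[0,1]^X$. The goal is to find the smallest $r$, together with a distribution over solutions of radius $r$, such that each $v\in X$ is served with probability at least $p(v)$.
\end{definition}

The techniques of the two lines do not combine readily. Algorithms for several colors let an open center take over all points in its vicinity. With capacities, an overloaded center may instead have to be relieved by a distant one, through a long chain of reassignments. Even the usual starting point, a rounding of the natural LP that opens $O(\gamma)$ additional centers, is unavailable. Indeed, take $q$ distant groups of three nearby points each, all of capacity $2$ and all to be served. The LP opens $3q/2$ centers where $2q$ are needed. This persists if the groups are joined by chains of colorless points of capacity zero.

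Algorithms for capacities overcome this gap by rounding inside connected areas that are \emph{known} to have a center near each of their points. Cygan and Kociumaka find these areas by an exchange argument: a center can always be moved to an unused place where it serves more points. With two colors, an unused place may be better for one color and worse for the other, and choosing the places includes a subset-sum problem~\cite{JSS}. This choice in turn determines which centers can share their load. We are led to the following question.
\begin{center}
\emph{Do true constant-factor approximations for multiple covering constraints\\ still exist when centers have hard capacities?}
\end{center}

\subsection{Our results}

We answer this question positively, with a factor that is independent of the number of colors.

\begin{theorem}\label{thm:main}
There is a deterministic $85$-approximation algorithm for \ckc with running time $\poly(L)\cdot|X|^{O(\gamma^3)}$, where $L$ denotes the encoding length of the instance.
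\end{theorem}

The guarantee extends to the lottery model. Every solution in the support of the lottery meets all covering requirements and capacities, and the probabilities are met exactly.

\begin{theorem}\label{thm:fair}
There is a deterministic $85$-approximation algorithm for Fair \ckc with running time $\poly(L)\cdot|X|^{O(\gamma^3)}$. It returns an explicit distribution with support size $\poly(L)$.
\end{theorem}

As far as we know, Theorem~\ref{thm:main} gives the first constant factor already for $\gamma=2$, and Theorem~\ref{thm:fair} already for $\gamma=1$. The problems solved in~\cite{AAKZ,JSS} (no capacities) and in~\cite{CK} (one color, no lottery) are special cases, for which those papers have smaller constants. We did not optimize ours. A factor below $3$ is $\mathtt{NP}$-hard to achieve because of the capacities~\cite{CHK}. Some bound on $\gamma$ is also necessary, since for unbounded $\gamma$ no finite factor is possible unless $\mathtt{P}=\mathtt{NP}$~\cite{AAKZ}.

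For constant $\gamma$, both theorems also give polynomial-time $85$-approximations if the color classes overlap. One treats each of the $2^\gamma$ membership patterns as a color and, in each call to Theorem~\ref{thm:weighted} below, tries all requirement vectors for the patterns that imply the original requirements.

\subsection{Outline of main technical contributions and paper organization}

Our main contribution is a description of where a solution opens its centers. Suppose that every color has a price, and value each location by the best set of points it could serve. Call a connected component of a superlevel set of this value function a \emph{hill}. Hills form a laminar family. If we knew that the centers occupy a few disjoint hills, each of them densely, then we could solve an LP in each hill and select the hills by dynamic programming.

Prices are dual objects, so we obtain them from a continuous problem. We allow a solution to contain \emph{swaps}, each of which splits one center fractionally between two locations. These locations may be far apart, provided that they are joined by a \emph{route} along which other centers are open. The route is what later allows us to round the swap without loss. An optimal solution of this kind needs only $\gamma+1$ swaps. The colorful Carath\'eodory theorem~\cite{Barany} then yields prices under which no further swap is profitable, apart from swaps that end near $O(\gamma^2)$ exceptional points or that take a center away from an existing route. This forces the remaining centers to occupy whole hills.

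The difficulty is that the algorithm has to find the routes, which can be long and need not respect the prices. We resolve this by fixing a polynomial list of paths in advance, containing spanning tree paths of the hills for \emph{all} possible prices, and by admitting only routes made of at most three listed paths. Such routes can be enumerated. They are also rich enough for every exchange that the optimality argument needs.

Section~\ref{sec:algorithm} presents the algorithm and proves Theorem~\ref{thm:main}, assuming the structure theorem. Section~\ref{sec:structure} proves the structure theorem. Section~\ref{sec:lottery} derives Theorem~\ref{thm:fair} by the duality argument of~\cite{AAKZ}. The rounding step, which follows ideas of~\cite{KS,ABCGMS}, is proved in Appendix~\ref{app:technical}.

\section{An 85-approximation for \ckc}\label{sec:algorithm}

We prove a weighted statement, which is also what the lottery model requires.

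\begin{theorem}\label{thm:weighted}
There is an algorithm that, given a \ckc instance, weights $w\in\mathbb{Q}_{\geq0}^X$, and $r\geq0$, returns a solution of radius $85r$ or reports failure. If there is a solution of radius $r$ with served set $A^*$, then it returns a solution whose served set has weight at least $w(A^*)$. The running time is $\poly(L)\cdot|X|^{O(\gamma^3)}$, where $L$ includes the encoding length of $w$ and $r$.
\end{theorem}

By scaling, we assume that $w$ is integral and $r=1$. (If $r=0$, first replace it by a positive number such that $85r$ is below the smallest positive distance.) Throughout, $n=|X|\geq 2$ and $D=\gamma+1$. The distance between two sets is the smallest distance between their points. A set is \emph{$h$-connected} if any two of its points are joined by a sequence of its points with consecutive distances at most $h$.

We work with the polytope
\[
\mathcal P=\left\{(x,y)\in[0,1]^{X\times X}\times[0,1]^X\;\middle|\;
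\begin{array}{ll}
x(c,v)=0 & \text{if } d(c,v)>1\\
\sum_{v\in X}x(c,v)\leq U(c)\,y(c) & \forall c\in X\\
\sum_{c\in X}x(c,v)\leq 1 & \forall v\in X
\end{array}\right\}\enspace,
\]
and write $x(v)=\sum_c x(c,v)$ for the extent to which $v$ is served. A point $(x,y)\in\mathcal P$ is \emph{feasible} if $y(X)\leq k$ and $x(X_\ell)\geq m_\ell$ for all $\ell\in[\gamma]$. Its \emph{weight} is $\sum_v w(v)x(v)$. The next definition describes the areas inside which we can round.

\begin{definition}[Region]\label{def:region}
A \emph{region} is a pair $(Y,W)$ of subsets of $X$ such that either
\begin{enumerate}
\item $W=\emptyset$ and $Y$ has diameter at most $18$, or
\item $W$ is non-empty and $18$-connected, and $Y\subseteq B(W,18)$.
\end{enumerate}
A vector $y\in[0,1]^X$ \emph{fills} the region if $y(Y)\in\Z$ and $y(Y\cap B(v,8))\geq1$ for all $v\in W$.
\end{definition}

\begin{theorem}\label{thm:round}
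Suppose we are given a feasible point $(x,y)$ and regions filled by $y$ whose sets $Y$ are pairwise disjoint and cover the support of $y$. Then we can compute in polynomial time a solution of radius $85$ whose served set has at least the weight of $(x,y)$.
\end{theorem}

We prove this in Appendix~\ref{app:technical}. The regions used by a good solution cannot all be guessed, so we guess a few of them and leave a structured choice for the others.

\begin{definition}[Plan]\label{def:plan}
A \emph{plan} consists of regions $(Y_1,W_1),\dots,(Y_s,W_s)$, where $s\leq4D(D+4)$ and the sets $Y_i$ are pairwise disjoint, and of a family $\mathcal H$ of non-empty $2$-connected sets such that
\begin{enumerate}
\item each member of $\mathcal H$ is at distance more than $2$ from $Y_1\cup\dots\cup Y_s$, and
\item any two members of $\mathcal H$ are nested or at distance more than $2$.
\end{enumerate}
A point $(x,y)\in\mathcal P$ \emph{follows} the plan if there are pairwise disjoint $Z_1,\dots,Z_q\in\mathcal H$ such that $y$ is supported on $\bigcup_iY_i\cup\bigcup_jZ_j$ and fills all regions $(Y_i,W_i)$ and $(Z_j,Z_j)$. It follows the plan \emph{integrally} if, moreover, $x(c,v)\in\{0,1\}$ for all $c\in\bigcup_jZ_j$ and $v\in X$.
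\end{definition}

Theorem~\ref{thm:round} applies to every feasible point that follows a plan. Such points can be found efficiently.

\begin{lemma}\label{lem:dp}
Given a plan that some feasible point $(x^*,y^*)$ follows integrally, we can compute in time $\poly(L)\cdot n^{O(\gamma^2)}$ a feasible point that follows the plan, together with its sets $Z_j$, and whose weight is at least that of $(x^*,y^*)$.
\end{lemma}

\begin{proof}
We use tables indexed by pairs $(\kappa,m')\in\{0,\dots,n\}\times\{0,\dots,n\}^\gamma$. An entry stores a point of largest weight, within a specified class, that satisfies $y(X)=\kappa$ and $x(X_\ell)\geq m'_\ell$ for all $\ell$. It is empty if the class has no such point.

For $Z\in\mathcal H$, let $F_Z$ be the table for the points of $\mathcal P$ such that $y$ is supported on $Z$ and fills $(Z,Z)$. Each entry is found by one linear program. Let $F_0$ be the table for the points such that $y$ is supported on $\bigcup_iY_i$ and fills all regions $(Y_i,W_i)$. Each entry is found by trying the at most $(n+1)^s$ values of the integers $y(Y_i)$ and solving one linear program for each.

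If the $y$-supports of two points of $\mathcal P$ are at distance more than $2$, then they serve disjoint sets of points, so their sum lies in $\mathcal P$. Two tables for sets at distance more than $2$ can therefore be \emph{combined}: we add all pairs of entries, add their indices, and keep the best sum for each index. The combination of no tables contains only the zero point, at index $(0,0)$.

The family $\mathcal H$ is laminar. Going bottom-up, let $F'_Z$ be the entrywise better of $F_Z$ and the combination of the tables $F'_{Z'}$ of the children $Z'$ of $Z$. Finally, combine $F_0$ with the tables $F'_Z$ of the maximal members of $\mathcal H$, and return the best entry with $\kappa\leq k$ and $m'\geq m$. The result is feasible and follows the plan.

To compare it with $(x^*,y^*)$, index the part of this point on each of its sets $Z_j$ by its exact $y$-mass and color counts, which are integers. Index its part on $\bigcup_iY_i$ by its $y$-mass and its color counts rounded down. As $m$ is integral, the sum of these indices satisfies $\kappa\leq k$ and $m'\geq m$. The dynamic program considers this combination of entries, which proves the claim.
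\end{proof}

The following structure theorem is our main technical result. It is proved in Section~\ref{sec:structure}.

\begin{theorem}\label{thm:structure}
In time $\poly(L)\cdot n^{O(\gamma^3)}$, one can compute a list of plans with the following property. For every solution of radius $1$ with served set $A^*$, some feasible point of weight at least $w(A^*)$ follows a plan of the list integrally.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:weighted} and~\ref{thm:main}]
Run the algorithm of Lemma~\ref{lem:dp} on every plan from Theorem~\ref{thm:structure}. If no feasible point is found, report failure. Otherwise, round one of largest weight using Theorem~\ref{thm:round}. This proves Theorem~\ref{thm:weighted}. For Theorem~\ref{thm:main}, set $w=0$ and take the smallest $r\in\{d(v,v'):v,v'\in X\}$ for which the algorithm succeeds. The optimal radius belongs to this set.
\end{proof}

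\section{Proof of Theorem~\ref{thm:structure}}\label{sec:structure}

In Subsection~\ref{subsec:hills} we define the list of paths. In Subsections~\ref{subsec:mixed} and~\ref{subsec:prices} we choose an extremal solution with swaps and derive prices for it. In Subsection~\ref{subsec:plan} we turn these prices into a plan. The extremal solution appears only in the analysis and is never computed.

\subsection{Hills and basic paths}\label{subsec:hills}

Give each point $v$ the vector $a(v)=(w(v),\mathbf 1[v\in X_1],\dots,\mathbf 1[v\in X_\gamma])\in\Z^D$, and write $a(A)=\sum_{v\in A}a(v)$. A \emph{cluster} is a pair $(c,A)$ with $A\subseteq B(c,1)$ and $|A|\leq U(c)$. We call $c$ its center.

To break ties, number the points $v_1,\dots,v_n$ and set $\xi(v_i)=M^i$, where $M=D!\cdot\max\{n,w(X)\}^D+1$. For prices $\mu\in\R_{\geq0}^D$, the \emph{value} of $c\in X$ is
\[
\val_\mu(c)=\xi(c)+\max\{\mu\cdot a(A):(c,A)\text{ is a cluster}\}\enspace.
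\]
Let $\preceq_\mu$ be the total order that sorts $X$ by increasing value, with ties resolved by the numbering. The following facts are proved in Appendix~\ref{app:technical}.

\begin{lemma}\label{lem:orders}
\leavevmode
\begin{enumerate}
\item There are $n^{O(D)}$ distinct orders $\preceq_\mu$, and they can be listed in time $\poly(L)\cdot n^{O(D)}$.
\item For each $\mu$, there is a set of at most $2D$ points outside of which all values $\val_\mu$ are distinct.
\end{enumerate}
\end{lemma}

\begin{definition}[Landscape and hills]
A \emph{landscape} is a pair $(\preceq,E)$, where $\preceq$ is one of the orders $\preceq_\mu$ and $E\subseteq X$ satisfies $|E|\leq2D(D+3)$. Let $G$ be the graph on $X\setminus B(E,6)$ in which points at distance at most $2$ are adjacent. For a vertex $v$ of $G$, the \emph{hill} $Z(v)$ is the component containing $v$ of the subgraph of $G$ induced by the vertices $v'\succeq v$.
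\end{definition}

\begin{observation}\label{obs:nested}
Two hills of a landscape are nested or at distance more than $2$.
\end{observation}

Indeed, if $v\preceq v'$ and $d(Z(v),Z(v'))\leq2$, then $Z(v)\cup Z(v')$ is connected and consists of vertices $\succeq v$, so it equals $Z(v)$.

For each landscape we fix a spanning forest of $G$ as follows. Insert the vertices in decreasing order, and join each new vertex by one edge of $G$ to each existing component adjacent to it. After each insertion, the forest has the same components as the subgraph of $G$ inserted so far. Hence \emph{any two points of a hill are joined by a forest path inside that hill}.

A \emph{basic path} is a path, possibly a single vertex, in the forest of any landscape. We identify it with its vertex set, which is $2$-connected. There are $n^{O(D^2)}$ landscapes and basic paths, and they can be listed in time $\poly(L)\cdot n^{O(D^2)}$.

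\subsection{Solutions with swaps}\label{subsec:mixed}

\begin{definition}[Mixed solution]\label{def:mixed}
A \emph{mixed solution} is a collection of clusters $(c,A_c)$ with distinct centers and pairwise disjoint sets $A_c$. Each cluster is either \emph{fixed}, and has share $y(c)=1$, or belongs to exactly one \emph{swap}. A swap is a pair of clusters whose centers $c,c'$ have shares $y(c)=1-t$ and $y(c')=t$ for some $t\in[0,1]$. The number of fixed clusters plus the number of swaps is at most $k$. Every swap comes with a \emph{route}, which is a sequence $P_1,\dots,P_j$ of $j\in\{0,1,2,3\}$ basic paths such that
\begin{enumerate}
\item consecutive members of $\{c\},P_1,\dots,P_j,\{c'\}$ are at distance at most $18$, and
\item every point of $P_1\cup\dots\cup P_j$ is within distance $8$ of the center of a fixed cluster.
\end{enumerate}
\end{definition}

A mixed solution defines a point $(x,y)\in\mathcal P$ with $y(X)\leq k$: set $x(c,v)=y(c)$ for $v\in A_c$, and set all unspecified entries to zero.

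Fix a solution of radius $1$ with served set $A^*$, and consider the problem
\begin{equation}\label{eq:extremal}
\text{maximize}\quad\sum_c y(c)\,\xi(c)\qquad\text{subject to}\quad\sum_c y(c)\,a(A_c)\geq(w(A^*),m)
\end{equation}
over all mixed solutions. The given solution is feasible for it, as a mixed solution without swaps. There are finitely many choices of clusters, pairs, and routes, and for each choice \eqref{eq:extremal} is a linear program in the parameters $t$. Thus the maximum is attained. \emph{For the rest of this section, we fix an optimal mixed solution with as few swaps as possible.} Its point $(x,y)$ is feasible and has weight at least $w(A^*)$.

\begin{lemma}\label{lem:few}
This mixed solution has at most $D$ swaps.
\end{lemma}

\begin{proof}
The linear program in the parameters $t$ has $D$ constraints besides the bounds $0\leq t\leq1$. If there were more than $D$ swaps, then an optimal vertex would have $t\in\{0,1\}$ for some swap. We could delete its cluster of share $0$ and declare the other one fixed. No fixed cluster is lost, so all other routes stay valid. This gives an optimal mixed solution with fewer swaps.
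\end{proof}

Let $C$ be the set of centers of fixed clusters, let $E_0$ be the set of centers in swaps, and let $\mathcal Q$ be the set of basic paths in the routes. Then $|E_0|\leq2D$ and $|\mathcal Q|\leq3D$. We now describe the exchanges against which we test optimality.

\begin{definition}[Move]\label{def:move}
Let $E_0\subseteq E\subseteq X$. A \emph{move avoiding $E$} consists of a \emph{source} $f\in C$ and a cluster $(g,A)$, whose center $g$ is the \emph{target}, such that the following hold.
\begin{enumerate}
\item $d(f,E)>6$, $d(g,E)>6$, $d(g,C)>2$, and $d(f,Q)>8$ for all $Q\in\mathcal Q$.
\item There is a sequence $P,Q,P',\{g\}$, in which each of $Q$ and $P'$ may be absent, whose consecutive members are at distance at most $16$. Here $P$ and $P'$ are basic paths contained in $B(C,2)$, we have $f\in P$ and $Q\in\mathcal Q$, and $d(P',g)\leq2$ if $P'$ is present.
\end{enumerate}
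The \emph{ends} of the move are $f$ and $g$. Its \emph{effect} is $\big(\xi(g)-\xi(f),\,a(A)-a(A_f)\big)\in\R^{D+1}$.
\end{definition}

The paths of one move may rely on the source of another. The slack between the radius $2$ in Definition~\ref{def:move} and the radius $8$ in Definition~\ref{def:mixed} takes care of this.

\begin{lemma}\label{lem:moves}
Consider moves avoiding $E_0$ such that ends of different moves are at distance more than $6$. Then no non-negative combination of their effects has a positive first coordinate and non-negative other coordinates.
\end{lemma}

\begin{proof}
For each move, replace the fixed cluster $(f,A_f)$ by the swap consisting of $(f,A_f)$ and $(g,A)$. We claim that this gives a mixed solution for any values of the new parameters $t$. The lemma follows, because choosing these parameters as a small multiple of the coefficients of such a combination would improve the optimum of~\eqref{eq:extremal}.

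Each target is at distance more than $2$ from $C$, from $E_0$, and from the other targets. Hence the centers remain distinct and the served sets remain disjoint. The number of fixed clusters plus swaps is unchanged. Let $F$ be the set of sources, so that the fixed centers are now $C\setminus F$. No source is within distance $8$ of a path in $\mathcal Q$. Thus these paths lie in $B(C\setminus F,8)$, and the old routes remain valid.

To construct the new routes, we use the following fact.
\begin{quote}
$(\ast)$ A basic path $P\subseteq B(C,2)$ lies in $B(C\setminus F,8)$, unless it lies in $B(f',2)$ for some $f'\in F$.
\end{quote}
To prove it, suppose that $P$ lies in no such ball, and let $v\in P$. We may assume that $d(v,f')\leq2$ for some $f'\in F$. Since $P$ is $2$-connected and leaves $B(f',2)$, it has a point $v'$ with $2<d(v',f')\leq4$. Let $c\in C$ satisfy $d(v',c)\leq2$. Then $c\neq f'$ and $d(c,f')\leq6$, so $c\notin F$. As $d(v,c)\leq8$, this proves $(\ast)$.

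Now take a move with ends $f,g$ and sequence $P,Q,P',\{g\}$. If $P'$ is present and lies in $B(f',2)$ for some $f'\in F$, then $d(g,f')\leq4$. Hence $f'=f$, and the empty route is valid. Otherwise, $P'$ lies in $B(C\setminus F,8)$ if it is present, and so does $Q$. If $P$ does too, we use $P,Q,P'$ as the route, omitting absent members. If not, then $(\ast)$ gives $P\subseteq B(f',2)$ for some $f'\in F$, and $f\in P$ forces $f'=f$. The member following $P$ is then within distance $18$ of $f$, so we obtain a route by omitting $P$ as well.
\end{proof}

\subsection{Existence of prices}\label{subsec:prices}

Lemma~\ref{lem:moves} concerns only moves with distant ends, whereas linear duality needs a statement about all combinations of moves. We bridge this gap with the cone version of the colorful Carath\'eodory theorem.

\begin{theorem}[B\'ar\'any~\cite{Barany}]\label{thm:barany}
Let $V_1,\dots,V_q\subseteq\R^q$ be finite non-empty sets, and let $z\in\cone(V_i)$ for every $i\in[q]$. Then there are $z_i\in V_i$ for $i\in[q]$ such that $z\in\cone\{z_1,\dots,z_q\}$.
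\end{theorem}

\begin{lemma}\label{lem:prices}
There is a landscape $(\preceq,E)$ with $E_0\subseteq E$ such that $g\prec f$ for every move avoiding $E$ with source $f$ and target $g$.
\end{lemma}

\begin{proof}
Let $e_0,\dots,e_D$ be the unit vectors of $\R^{D+1}$, where $e_0$ belongs to the $\xi$-coordinate, and let $N=\{-e_1,\dots,-e_D\}$. For $i=1,\dots,D+1$, test whether $e_0$ lies in the cone generated by $N$ and the effects of all moves avoiding $E_{i-1}$. If it does not, stop. If it does, then by Carath\'eodory's theorem at most $D+1$ of these moves suffice together with $N$. Let $V_i$ consist of $N$ and their effects, and obtain $E_i$ by adding their ends to $E_{i-1}$.

Suppose that all $D+1$ tests succeed. By Theorem~\ref{thm:barany}, $e_0$ is a non-negative combination of vectors in $N$ and of the effects of at most one move from each round. Ends of moves from different rounds are at distance more than $6$, so this contradicts Lemma~\ref{lem:moves}.

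Hence the test fails for some set $E'=E_{i-1}$ with $|E'|\leq2D+2D(D+1)$. There are finitely many moves. By Farkas' lemma, some vector has a positive inner product with $e_0$ and a non-positive one with every generator of the cone. Scale it to be $(1,\mu)$. The generators in $N$ give $\mu\geq0$. For every move avoiding $E'$, we get
\[
\xi(g)+\mu\cdot a(A)\;\leq\;\xi(f)+\mu\cdot a(A_f)\;\leq\;\val_\mu(f)\enspace.
\]
A move remains a move if $(g,A)$ is replaced by any other cluster with center $g$. Thus $\val_\mu(g)\leq\val_\mu(f)$.

Let $E$ consist of $E'$ and the at most $2D$ points from Lemma~\ref{lem:orders}(ii), so that $|E|\leq2D(D+3)$. A move avoiding $E$ also avoids $E'$, and its ends are distinct points outside $E$. Therefore $\val_\mu(g)<\val_\mu(f)$, and $(\preceq_\mu,E)$ is the desired landscape.
\end{proof}

\subsection{From prices to a plan}\label{subsec:plan}

From now on, hills and forest paths refer to the landscape of Lemma~\ref{lem:prices}. The \emph{zones} are the sets $B(e,6)$ for $e\in E$ and $B(Q,8)$ for $Q\in\mathcal Q$. A center $f\in C$ is \emph{mobile} if it lies in no zone; in particular, its hill $Z(f)$ is defined. A hill \emph{touches} a zone if their distance is at most $2$. It is \emph{occupied} if it is contained in $B(C,2)$.

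\begin{lemma}\label{lem:occupied}
Let $f$ be a mobile center.
\begin{enumerate}
\item The hill $Z(f)$ is occupied.
\item If $v\succeq f$, and $Z(v)$ and $Z(f)$ touch a common zone, then $Z(v)$ is occupied.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases we assume the contrary and construct a move avoiding $E$ with source $f$ and a target $g\succeq f$, which contradicts Lemma~\ref{lem:prices}. The target will be a point of a hill that lies outside $B(C,2)$. As $f$ is mobile and hills are disjoint from $B(E,6)$, condition~(i) of Definition~\ref{def:move} then holds. It remains to give the sequence for condition~(ii).

For (i), follow the forest path inside $Z(f)$ from $f$ to a point outside $B(C,2)$. Let $g$ be its first point outside $B(C,2)$, and let $P$ be the part before $g$. The sequence is $P,\{g\}$.

For (ii), let $z\in Z(f)$ and $z'\in Z(v)$ be within distance $2$ of the common zone. Let $P$ be the forest path inside $Z(f)$ from $f$ to $z$. By (i), we have $P\subseteq B(C,2)$. Follow the forest path inside $Z(v)$ from $z'$ to a point outside $B(C,2)$. Let $g$ be its first point outside $B(C,2)$, and let $P'$ be the part before $g$, which is absent if $g=z'$. If the zone is $B(e,6)$, then $d(z,z')\leq16$, and the sequence is $P,P',\{g\}$. If the zone is $B(Q,8)$, then $z$ and $z'$ are within distance $10$ of $Q$, and the sequence is $P,Q,P',\{g\}$.
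\end{proof}

Arbitrarily many hills can touch one zone and share points with its centers. Part~(ii) says that a single threshold per zone accounts for all of them, which is why they can be guessed.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We construct a plan that our point $(x,y)$ follows integrally, and then count the possible outcomes of the construction.

\medskip\noindent\emph{The guessed part.}
For each zone $\Phi$, consider the mobile centers whose hills touch $\Phi$. If there are none, let $H_\Phi=\emptyset$. Otherwise, let $f_\Phi$ be the $\preceq$-smallest of them, and let $H_\Phi$ be the union of all hills $Z(v)$ with $v\succeq f_\Phi$ that touch $\Phi$. By Lemma~\ref{lem:occupied}(ii), we have $H_\Phi\subseteq B(C,2)$. Let $E^+$ be the set of $e\in E$ for which $B(e,6)$ contains a point of $C$, and choose such a point $c_e$ for each $e\in E^+$. Define
\begin{align*}
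Y&=E_0\;\cup\bigcup_{e\in E^+}B(e,6)\;\cup\bigcup_{Q\in\mathcal Q}B(Q,8)\;\cup\;\bigcup_\Phi H_\Phi\enspace,\\
W&=\{c_e:e\in E^+\}\;\cup\bigcup_{Q\in\mathcal Q}Q\;\cup\;\bigcup_\Phi H_\Phi\enspace.
\end{align*}
Let $\mathcal H$ be the family of hills at distance more than $2$ from $Y$. By Observation~\ref{obs:nested}, it satisfies condition~(ii) of Definition~\ref{def:plan}.

\medskip\noindent\emph{Centers outside $Y$.}
Let $f\notin Y$ be a center of the mixed solution. By the definition of $Y$, it is fixed and mobile. We claim that $Z(f)\in\mathcal H$. First, $Z(f)$ touches no zone $\Phi$, since otherwise $f\succeq f_\Phi$ and $f\in H_\Phi\subseteq Y$. Second, suppose that $Z(f)$ is within distance $2$ of one of the hills $Z'$ that form some $H_\Phi$. Then the two are nested. But $Z(f)\subseteq Z'$ would give $f\in Y$, and $Z'\subseteq Z(f)$ would make $Z(f)$ touch $\Phi$. As $Y$ is contained in the union of the zones and the sets $H_\Phi$, the claim follows.

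Let $Z_1,\dots,Z_q$ be the inclusion-wise maximal ones among these hills $Z(f)$. The sets $Y,Z_1,\dots,Z_q$ contain all centers and have pairwise distances more than $2$. By Lemma~\ref{lem:occupied}(i), each point of $Z_j$ has a fixed center within distance $2$, and this center must lie in $Z_j$. All centers in $Z_j$ are fixed. Hence $y$ fills $(Z_j,Z_j)$, and $x(c,v)\in\{0,1\}$ for $c\in Z_j$.

\medskip\noindent\emph{Splitting $Y$ into regions.}
We note two facts. First, every point of $Y\setminus E_0$ is within distance $12$ of $W$. Second, every $v\in W$ is within distance $8$ of a point of $C\cap Y$. For $v=c_e$ this is clear. For $v\in Q$ it follows from Definition~\ref{def:mixed}, as $B(Q,8)\subseteq Y$. For $v\in H_\Phi$, there is a fixed center within distance $2$ of $v\in Y$, and it cannot lie in any $Z_j$.

Split $W$ into its maximal $18$-connected subsets $W_i$. Each of the following sets is $18$-connected:
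\[
\{c_e\}\ \ (e\in E^+),\qquad H_{B(e,6)}\ \ (e\in E),\qquad Q\cup H_{B(Q,8)}\ \ (Q\in\mathcal Q)\enspace.
\]
Indeed, the hills that form $H_{B(e,6)}$ are within distance $8$ of $e$, and those that form $H_{B(Q,8)}$ are within distance $10$ of $Q$. These sets cover $W$, so there are at most $2|E|+3D$ sets $W_i$. We distribute the points of $Y$ as follows.
\begin{enumerate}
\item The centers $c,c'$ of a swap with an empty route form a region $(\{c,c'\},\emptyset)$ of their own.
\item A non-empty route is $18$-connected and thus lies in a single $W_i$. Both centers of its swap are put in $Y_i$.
\item Each point of $Y\setminus E_0$ is put in a set $Y_i$ such that $W_i$ contains a point of $W$ nearest to it.
\end{enumerate}
Then $Y_i\subseteq B(W_i,18)$, so each $(Y_i,W_i)$ is a region. There are at most $2|E|+4D\leq4D(D+4)$ regions in total, and together with $\mathcal H$ they form a plan.

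No swap is divided between two regions, so each region has integral $y$-mass. For $v\in W_i$, take $c\in C\cap Y$ with $d(v,c)\leq8$. Any point of $W$ nearest to $c$ is within distance $16$ of $v$ and hence lies in $W_i$. Thus $c\in Y_i$ and $y(Y_i\cap B(v,8))\geq1$. We conclude that $(x,y)$ follows the plan integrally.

\medskip\noindent\emph{Enumeration.}
With a fixed rule for ties in step~(iii), the plan is determined by the following data: the landscape; the two centers and the route of each of the at most $D$ swaps; the point $c_e$, or its absence, for each $e\in E$; and the point $f_\Phi$, or its absence, for each zone. The at most $3D$ basic paths can be chosen in $n^{O(D^3)}$ ways, and everything else in $n^{O(D^2)}$ ways. We carry out the construction for all choices and keep the outcomes that satisfy Definition~\ref{def:plan}. This list does not depend on $A^*$.
\end{proof}

\section{The lottery model with capacities}\label{sec:lottery}

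We pass from weights to probabilities by separating over the dual, as Anegg et al.~\cite{AAKZ} do in the uncapacitated case.

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Fix a candidate radius $r\in\{d(v,v'):v,v'\in X\}$. We either find a lottery of radius $85r$ or prove that none of radius $r$ exists. Taking the smallest successful candidate then proves the theorem.

Let $\mathcal A$ be the family of served sets of solutions of radius $85r$. For $\mathcal A'\subseteq\mathcal A$, define
\[
\mathcal K(\mathcal A')=\left\{(w,\nu)\in\R_{\geq0}^X\times\R\;\middle|\;p\cdot w\geq\nu+1,\ \ w(A)\leq\nu\ \ \forall A\in\mathcal A'\right\}\enspace.
\]
We run the ellipsoid method on $\mathcal K(\mathcal A)$. Given a query $(w,\nu)$, we first check $w\geq0$ and $p\cdot w\geq\nu+1$, and return a violated inequality if there is one. Otherwise, we call the algorithm of Theorem~\ref{thm:weighted}. If it returns a solution whose served set satisfies $w(A)>\nu$, we record this solution and return its inequality. If not, then every solution of radius $r$ serves weight at most $\nu<p\cdot w$. A lottery of radius $r$ would serve expected weight at least $p\cdot w$, so none exists, and we stop.

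Suppose that we never stop in this way. All inequalities have encoding length $\poly(L)$. Hence, after $\poly(L)$ queries of encoding length $\poly(L)$, the ellipsoid method certifies $\mathcal K(\mathcal A')=\emptyset$ for the family $\mathcal A'$ of recorded sets~\cite[Chapter~6]{GLS}. Then some convex combination of the characteristic vectors of the sets in $\mathcal A'$ dominates $p$. Otherwise, a separating hyperplane would give $w\geq0$ with $\max_{A\in\mathcal A'}w(A)<p\cdot w$, and scaling would give a point of $\mathcal K(\mathcal A')$. We find this combination by linear programming. It is the desired distribution over the recorded solutions.
\end{proof}

\section{Conclusion}

We have shown that Colorful $k$-Center and its lottery version admit true constant-factor approximations under arbitrary hard capacities, for every constant number of colors. The key step is a structure theorem that reduces the choice of where to open centers to a laminar family and constantly many paths. We close with three questions.
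\begin{enumerate}
\item The best possible factor lies between $3$ and $85$. Can the gap be narrowed substantially, and can the running time be reduced to $|X|^{O(\gamma)}$?
\item Our rounding prefers centers of large capacity, which is harmless only because all centers count equally. Is there a constant-factor approximation with arbitrary capacities and a knapsack constraint on the centers?
\item We use flow integrality to turn a fractional assignment into an integral one. This works for colors and one weight function. Can several covering constraints with general unary-encoded coefficients be met exactly under hard capacities?
\end{enumerate}

\appendix

\section{Technical theorems}\label{app:technical}

The next two lemmas give a variant of the tree rounding of An et al.~\cite{ABCGMS}. In their terminology, inequality~\eqref{eq:transfer} below is the defining inequality of a bounded-distance transfer. The tree is built as in Khuller and Sussmann~\cite{KS}. A \emph{bundle} is a vector in $\R_{\geq0}^X$ of total mass $1$ whose support has diameter at most $84$.

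\begin{lemma}\label{lem:bundles}
If $y$ fills a region $(Y,W)$, then the restriction of $y$ to $Y$ can be written in polynomial time as a sum of $y(Y)$ bundles.
\end{lemma}

\begin{proof}
If $W=\emptyset$, split the mass arbitrarily into units. Otherwise, choose any point of $W$ as a root. As long as some point of $W$ is at distance more than $16$ from the set of chosen points, $18$-connectivity yields a point of $W$ whose distance to this set lies in $(16,34]$. Choose it, and make a nearest previously chosen point its parent. At the end, assign each point of $Y$, with its mass, to a nearest chosen point. That point is within distance $18+16=34$. Chosen points are more than $16$ apart, so each chosen point $z$ is assigned all of $Y\cap B(z,8)$, which has mass at least $1$.

Process the tree from the leaves to the root. A non-root node $z$ holds its assigned mass and the mass received from its children. It passes the fractional part of this total to its parent, taking that amount from its own assigned mass in $B(z,8)$. Each non-root node keeps an integral amount, and so does the root, since $y(Y)\in\Z$. The mass kept by $z$ is located within distance $34+8=42$ of $z$. Splitting it into units gives bundles.
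\end{proof}

\begin{lemma}\label{lem:transfer}
Let $y\in[0,1]^X$ be given as a sum of $\kappa$ bundles. Then one can compute in polynomial time a set $S\subseteq X$ with $|S|\leq\kappa$ and
\begin{equation}\label{eq:transfer}
\sum_{c\in T}U(c)\,y(c)\;\leq\;U\big(S\cap B(T,84)\big)\qquad\forall\, T\subseteq X\enspace.
\end{equation}
\end{lemma}

\begin{proof}
Consider the bipartite graph that joins each bundle to the points of its support. Scan the points in order of non-increasing capacity, and add a point to $S$ whenever the enlarged set can be matched to distinct bundles. Clearly $|S|\leq\kappa$.

For an integer $\theta\geq1$, let $X^\theta=\{c\in X:U(c)\geq\theta\}$. Matchable sets form a matroid, so a matching of $S\cap X^\theta$ is a maximum matching between $X^\theta$ and the bundles. By K\H{o}nig's theorem, this subgraph has a vertex cover consisting of one endpoint of each matching edge. A point of $T\cap X^\theta$ either belongs to the cover and has mass at most $1$, or has all its mass in bundles that belong to the cover. Hence $y(T\cap X^\theta)$ is at most the number of cover vertices that are points of $T$ or bundles adjacent to $T$. These vertices lie on distinct matching edges, and the point on each such edge belongs to $S\cap X^\theta\cap B(T,84)$. Therefore
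\[
y(T\cap X^\theta)\leq|S\cap X^\theta\cap B(T,84)|\enspace.
\]
Summing over all $\theta\geq1$ gives~\eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
By Lemma~\ref{lem:bundles}, $y$ is a sum of at most $k$ bundles. Let $S$ be the set from Lemma~\ref{lem:transfer}. For every $J\subseteq X$,
\[
x(J)\;\leq\sum_{c\in B(J,1)}U(c)\,y(c)\;\leq\;U\big(S\cap B(J,85)\big)\enspace.
\]
By the fractional version of Hall's theorem, each point $v$ can be assigned to the extent $x(v)$ to centers of $S$ within distance $85$, respecting the capacities.

View this assignment as a flow in the following network. The source has an arc with lower bound $m_\ell$ to a node for each color $\ell$, and an unconstrained arc to a node for the colorless points. Each point $v$ has an arc of capacity $1$ and profit $w(v)$ from the node of its class, and arcs to all centers of $S\cap B(v,85)$. Each center $c\in S$ has an arc of capacity $U(c)$ to the sink. All bounds are integral, so an integral flow of maximum profit can be computed in polynomial time. Its profit is at least the weight of $(x,y)$, and it describes a solution of radius $85$.
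\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orders}]
(i) On a convex subset of $\R^D$, any $q\geq1$ affine functions realize at most $(2q+1)^D$ sign patterns in $\{-,0,+\}^q$. For a polyhedral set given by strict and non-strict inequalities, these patterns can be listed by adding one function at a time and testing each extension by linear programming.

First apply this on $\R_{\geq0}^D$ to the functions $\mu\cdot(a(v)-a(v'))$ for $v,v'\in X$. Within one pattern, the points are sorted by $\mu\cdot a(v)\geq0$ in a fixed way. A best cluster at $c$ consists of the $\min\{U(c),|B(c,1)|\}$ highest points of $B(c,1)$, so $\val_\mu(c)$ is a known affine function of $\mu$. Now apply the same procedure, within each pattern, to the differences $\val_\mu(c)-\val_\mu(c')$. This gives $n^{O(D)}$ patterns in total, each of which determines $\preceq_\mu$.

(ii) Take a maximal family of disjoint pairs $\{c_i,c'_i\}$ of distinct points with $\val_\mu(c_i)=\val_\mu(c'_i)$. It suffices to show that there are at most $D$ pairs. Suppose there are $D+1$. For each of them, $\xi(c_i)-\xi(c'_i)=\mu\cdot b_i$ for some $b_i\in\Z^D$ whose entries have absolute value at most $\max\{n,w(X)\}$. By Cramer's rule, $\sum_i\lambda_ib_i=0$ for integers $\lambda_i$, not all zero, with $|\lambda_i|\leq M-1$. Hence $\sum_i\lambda_i(\xi(c_i)-\xi(c'_i))=0$. This is a non-trivial combination of distinct powers of $M$ with integer coefficients of absolute value at most $M-1$. Its leading term exceeds the sum of the others in absolute value, a contradiction.
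\end{proof}

\end{document}
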